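# Undefinability of Truth without the Liar in Reflective Grounded Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ford's Reflective Grounded Arithmetic (RGA) combines an untyped λ-calculus with strong Kleene logic, so the Liar does not prevent it from defining a transparent truth predicate. This paper shows that it defines none. No predicate of RGA satisfies T-Out together with necessitation, or T-In together with consistency, even on quantifier-free sentences. The same holds in the extension OGA, and under finitely many hypotheses true in the ω-semantics. The reason is that a derivation sees only boundedly many layers of the closures that a higher-order program builds.

Sentences whose abstractions have bounded size $n$, measured after closed subterms are removed, do have a transparent predicate. The smallest one has size $2^{\Theta(n\log n)}$. A primitive transparent predicate is conservative over RGA, which answers a question of Ford. Conservativity fails once that predicate also respects coded head steps.

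## 1 Introduction

The undefinability of truth is normally blamed on the Liar. Kripke showed that a logic with gaps has room for a transparent truth predicate [Kri75], and Kleene showed that the untyped λ-calculus interprets its own codes [Kle36]. A system with both features would seem bound to define its own truth.

Reflective Grounded Arithmetic has both features. Ford [For26] builds a truth predicate $\mathit{True}$ inside RGA and tests it against principles such as the following, where $t$ ranges over sentences.

| principle | statement |
|---|---|
| T-In | $t\vdash T\ulcorner t\urcorner$ |
| T-Out | $T\ulcorner t\urcorner\vdash t$ |
| NEC | if $\vdash t$, then $\vdash T\ulcorner t\urcorner$ |
| CONEC | if $\vdash T\ulcorner t\urcorner$, then $\vdash t$ |
| ¬-NEC | if $\vdash\neg t$, then $\vdash\neg T\ulcorner t\urcorner$ |
| CONS | $T\ulcorner t\urcorner,\ T\ulcorner\neg t\urcorner\vdash \mathbf 0=\underline 1$ |

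$\mathit{True}$ satisfies NEC and CONEC, a combination that Ford calls *establishment transparency*. It fails T-In and T-Out at its Liar. Ford traces this failure to the classical, two-valued behaviour of $\mathit{True}$ in the ω-semantics, and asks whether a transparent predicate could be added as a primitive [For26, §4.6, §8].

That explanation does not reach predicates with gaps, such as self-interpreters. This paper asks whether *any* predicate that RGA already has can do better than $\mathit{True}$.

**Takeaways.** There are three groups of results.

(a) *Each half of disquotation fails.* No predicate satisfies T-Out with NEC, and none satisfies T-In with ¬-NEC or with CONS, already on sentences without quantifiers (Corollary 4.3). This holds in RGA and OGA, under any finite set of ω-true hypotheses. If the conversion rules are made symmetric, T-In for all sentences also excludes CONEC. In that variant establishment transparency cannot be extended by either half (Theorem 4.4).

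(b) *Reflection does not extend to all higher-order programs.* Ford proves T-In and T-Out at a free variable for quantifier-free formulas built from primitive-recursive functions. Neither extends to all quantifier-free formulas. The counterexample is a short loop that always returns true. RGA cannot prove that it does, even from all true sentences of first-order arithmetic (Theorem 4.1).

(c) *Transparency is available locally.* The sentences of *span* at most $n$ have a transparent predicate, of optimal size $2^{\Theta(n\log n)}$ (Theorems 5.2 and 5.3). A primitive transparent predicate is conservative over RGA, and stops being so when a head-step clause is added (Theorems 5.4 and 5.5).

**What is new.** The main tool is a semantics with a *horizon* $N$. It gives the loop the right answer on inputs below $N$ and the wrong answer from $N$ on. It respects every rule except conversion at closures at least $N$ layers deep, and a given derivation has no such conversions once $N$ is large (Theorem 3.5). The decoder and the conservativity argument of Section 5 adapt standard methods, credited in Section 6.

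**Kinds of claim.** Every theorem is a statement of the metatheory about derivability. None has been mechanized. The negative results depend on RGA's having no conversion under λ, and make no claim about systems that add it.

**Outline.** Section 2 recalls RGA. Section 3 constructs the horizon semantics, Section 4 proves the negative results, and Section 5 the positive ones. Section 6 discusses related work, and Section 7 lists open questions.

## 2 Background

**The language.** Terms are given by
$$t::=x\mid\bot\mid\mathbf 0\mid\mathbf St\mid t=t\mid\neg t\mid t\lor t\mid\lambda x.t\mid t\,t\mid\mathcal R\mid\mathcal A .$$
All terms here are well-formed, and are taken up to renaming of bound variables. Every term is uniquely $h\,\vec e$, where the *head* $h$ is not an application and $\vec e$ is a possibly empty list of arguments.

A *sentence* is a closed term. A term is *∀-free* if $\mathcal A$ does not occur in it. Write $\underline k$ for $\mathbf S^k\mathbf 0$, $\forall x.b$ for $\mathcal A(\lambda x.b)$, $a\,\mathsf N$ for $a=a$, and $a\,\mathsf B$ for $a\lor\neg a$.

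The numeral of the code of $t$ is $\ulcorner t\urcorner$. A *predicate* is any term $T(x)$ with at most $x$ free. It is *transparent* at $t$ if $T\ulcorner t\urcorner\dashv\vdash t$ and $\neg T\ulcorner t\urcorner\dashv\vdash\neg t$.

The *head steps* are
$$(\lambda x.b)\,u\,\vec e\leadsto b[u/x]\,\vec e,\qquad \mathcal R\,g\,h\,\mathbf 0\,\vec e\leadsto g\,\vec e,\qquad \mathcal R\,g\,h\,\underline{k{+}1}\,\vec e\leadsto h\,\underline k\,(\mathcal R\,g\,h\,\underline k)\,\vec e .$$

**The semantics.** The ω-semantics of [For26, §3.3], written with argument lists in place of head forms, is the least relation $t\Downarrow r$ between sentences and numbers that is closed under these clauses.

- **(V1)** $\mathbf 0\Downarrow0$. If $a\Downarrow r$, then $\mathbf Sa\Downarrow r+1$. If $a\Downarrow r$ and $b\Downarrow s$, then $a=b$ has value 1 when $r=s$ and value 0 otherwise.
- **(V2)** If $a\Downarrow r$ with $r\le1$, then $\neg a\Downarrow1-r$. A disjunction has value 1 if some disjunct does, and value 0 if both disjuncts do.
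- **(V3)** If $b[u/x]\,\vec e\Downarrow r$, then $(\lambda x.b)\,u\,\vec e\Downarrow r$.
- **(V4)** $\mathcal R\,g\,h\,m\,\vec e\Downarrow r$ if $m\Downarrow0$ and $g\,\vec e\Downarrow r$, or if $m\Downarrow k+1$ and $h\,\underline k\,(\mathcal R\,g\,h\,\underline k)\,\vec e\Downarrow r$.
- **(V5)** $\mathcal A\,u\Downarrow1$ if $u\,\underline k\Downarrow1$ for all $k$, and $\mathcal A\,u\Downarrow0$ if $u\,\underline k\Downarrow0$ for some $k$.

A sentence is *ω-true* if it has value 1.

**The proof system.** A derivation is a finite list of sequents $\Gamma\vdash c$, with premises listed before conclusions. Ford displays the principal rules [For26, Fig. 1] and names the rest. This paper groups them as follows.

1. *Structural rules:* hypothesis, weakening, cut, elimination of a disjunction by cases, and substitution of any term for a variable throughout a sequent.
2. *Local rules* for $\bot,\mathbf 0,\mathbf S,=,\neg,\lor$, which leave the context fixed. Examples are symmetry of $=$, double negation, explosion from $a$ and $\neg a$, and passage between $a$ and $a=\underline1$. Each preserves the value 1 in any single-valued valuation in which $\bot$ has no value and the other five operators receive exactly the values given by (V1) and (V2).
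3. *Conversion rules,* which move a term, its negation, or one side of an equation along a head step $c\leadsto c'$. In particular they give $c\dashv\vdash c'$ and $\neg c\dashv\vdash\neg c'$.
4. *Equality substitution:* from $a=b$ and $p[a/x]$ infer $p[b/x]$.
5. *Recursion:* from $m\,\mathsf N$ and $h\,m\,(\mathcal R\,g\,h\,m)\,\mathsf N$ infer $\mathcal R\,g\,h\,(\mathbf Sm)=h\,m\,(\mathcal R\,g\,h\,m)$.
6. *Quantifier rules.* Given $a\,\mathsf N$, infer $u\,a$ from $\mathcal A\,u$, and $\neg\mathcal A\,u$ from $\neg(u\,a)$. For fresh $v$, infer $\Gamma\vdash\mathcal A\,u$ from $v\,\mathsf N,\Gamma\vdash u\,v$, and infer $\Gamma\vdash c$ from $\Gamma\vdash\neg\mathcal A\,u$ and $v\,\mathsf N,\neg(u\,v),\Gamma\vdash c$.
7. *Induction:* from $\Gamma\vdash c[\mathbf 0/v]$, from $v\,\mathsf N,c,\Gamma\vdash c[\mathbf Sv/v]$ and from $\Gamma\vdash a\,\mathsf N$, infer $\Gamma\vdash c[a/v]$, where $v$ is not free in $\Gamma$.

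The soundness proof below uses only the stated property of the local rules, and allows conversion in either direction.

OGA adds the rule ATI: from $\forall x.(u\,x)\,\mathsf B$ infer $(\mathcal A\,u)\,\mathsf B$ [For26, §5.5]. A system has *symmetric conversion* if each head step $c\leadsto c'$ also makes $c=b$ and $c'=b$ interderivable. In Sections 3 and 4, $\vdash$ may be read as RGA or OGA, with or without symmetric conversion added. In Section 5 it is RGA.

**Facts taken from Ford's paper.**

- **(F1)** If a ∀-free sentence $t$ has value $k$, then RGA derives $t=\underline k$. This is a case of open completeness [For26, §3.1].
- **(F2)** Every primitive-recursive function is computed by a closed *compiled* term containing neither $\mathcal A$ nor $\lor$. RGA derives its totality and its defining equations at arguments known to be numbers [For26, §3.2].

By (F2), equations between compiled terms are decided when their variables are assumed to be numbers. Classical propositional reasoning therefore applies to them, and quantifier-free induction is an instance of rule 7. So RGA derives every theorem of primitive recursive arithmetic (PRA), under hypotheses $v\,\mathsf N$ for its variables. The paper uses one name for a function and its compiled term.

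## 3 The horizon of a derivation

### 3.1 A loop with a growing continuation

**Definition 3.1.** A *probe* is a sentence $\kappa=\lambda y.((y=y)\lor\theta)$ with no closed proper subterm. A term is *κ-free* if $\kappa$ is not one of its subterms.

There are infinitely many probes, for example those with $\theta=\mathbf S^ky$. All are ∀-free. Substituting a closed κ-free term $u$ into a κ-free term gives a κ-free term, since a newly created copy of $\kappa$ would have $u$ as a closed proper subterm.

Fix a probe $\kappa$ and a number $i$. Only §4.3 needs $i>0$. For $y,z$ not free in $a$, the *wrapper* of $a$ is
$$\langle a\rangle\equiv\lambda y.(\lambda z.\,a\,y)(\mathbf S^iy).$$
Define
$$W\equiv\lambda w.\lambda x.\lambda f.\ \mathcal R\,(f\,x)\,(\lambda m.\lambda r.\ w\,w\,m\,\langle f\rangle)\,x,\qquad \mathit{Loop}\equiv W\,W,$$
$$\kappa_0\equiv\kappa,\qquad\kappa_{j+1}\equiv\langle\kappa_j\rangle,\qquad h_j\equiv\lambda m.\lambda r.\ \mathit{Loop}\,m\,\kappa_{j+1}.$$
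The loop counts down, wraps its continuation once per round, and calls the continuation at zero. Its head reductions are
$$\mathit{Loop}\,u\,\kappa_j\leadsto^3\mathcal R\,(\kappa_ju)\,h_j\,u,\qquad h_j\,a\,b\leadsto^2\mathit{Loop}\,a\,\kappa_{j+1},\qquad\kappa_j\,u\leadsto^{2j+1}(u=u)\lor\theta[u/y].\tag{1}$$
Thus $\mathit{Loop}\,\underline k\,\kappa$ reaches $(\mathbf 0=\mathbf 0)\lor\theta[\mathbf 0/y]$ in $8k+5$ head steps, and
$$\mathit{Loop}\,\underline k\,\kappa\text{ is ω-true and derivable in RGA, for every }k.\tag{2}$$

### 3.2 Evaluation with a horizon

**Definition 3.2.** A sentence is *marked* if it has the form $W\,W\,u\,\kappa_j\,\vec e$. The number $j$ is its *index*. For a number $N$, let $\Downarrow_N$ be the least relation closed under (V1)–(V5), except that (V3) may not conclude a marked sentence, and under the clause

- **(H)** if $u\Downarrow_Nk$, then $\mathit{Loop}\,u\,\kappa_j$ has value 1 when $k+j<N$, and value 0 otherwise.

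A marked sentence with $\vec e$ nonempty has no value. The sum $k+j$ does not change during a round of the loop. So a wrong answer can be exposed only in the last round, where the continuation has at least $N$ layers.

In the rest of this section, values refer to $\Downarrow_N$.

**Lemma 3.3.**

1. A sentence has at most one value.
2. If $t$ has a value and $\vec e$ is nonempty, then $t\,\vec e$ has none.
3. If $a$ and $b$ have the same value, $p$ has at most $x$ free, and $p[a/x]\Downarrow_Nr$, then $p[b/x]\Downarrow_Nr$.
4. If $t$ is κ-free, then $t\Downarrow_Nr$ if and only if $t\Downarrow r$.

*Proof.* Each part is an induction on the generation of an evaluation.

(1) The shape of a sentence determines which clause can conclude it. Within that clause, the induction hypothesis excludes premises that would yield another value.

(2) If $t$ gets its value by (V1), (V2), (V5) or (H), no clause concludes $t\,\vec e$. If it does so by (V4), part 1 forces an evaluation of $t\,\vec e$ to take the same branch, and the induction hypothesis excludes that branch.

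Suppose $t$ gets its value by (V3). If $t\,\vec e$ is unmarked, only (V3) applies to it, and the induction hypothesis excludes the premise. If $t\,\vec e$ is marked, then $t$, being unmarked, is $W\,W$ or $W\,W\,u$. Both unfold by (V3) to an abstraction, so neither has a value.

(3) The induction is on the evaluation of $p[a/x]$, for all $p$ at once. If $p$ is $x$, use part 1. By part 2, $p$ cannot be $x$ followed by arguments. In all other cases $p[a/x]$ and $p[b/x]$ have the same head operator and the same number of arguments.

The closed subterms of $W$ are $W$ and $\mathcal R$, and those of $\kappa_j$ are $\kappa_0,\dots,\kappa_j$. None has a value, so none is $a$ or $b$. Hence if $q[a/x]$ or $q[b/x]$ is $W$ or $\kappa_j$, then $x$ is not free in $q$. It follows that $p[a/x]$ is marked exactly when $p[b/x]$ is, and with the same index.

The same clause therefore applies to both sentences. Each premise for $p[a/x]$ evaluates a sentence $p'[a/x]$, and the corresponding premise for $p[b/x]$ evaluates $p'[b/x]$. For (V3) this holds because substituting a closed term commutes with the β-step. The induction hypothesis supplies these premises.

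(4) A κ-free sentence is unmarked. All premises of a clause that concludes it are κ-free, by the remark after Definition 3.1. So the two inductive definitions coincide on κ-free sentences. ∎

**Lemma 3.4.** Let $c\leadsto c'$ be a head step between sentences, where $c$ is unmarked or has index $j<N$. Then $c\Downarrow_Nr$ if and only if $c'\Downarrow_Nr$.

*Proof.* For unmarked $c$, read (V3) or (V4) in both directions.

Let $c=\mathit{Loop}\,u\,\kappa_j\,\vec e$ with $j<N$. In the reductions (1), only the two displayed calls of $\mathit{Loop}$ have head $W$, since every other head has at most two leading λs. All the other terms are therefore unmarked, with or without further arguments. So $c'$ has the same values as $\mathcal R\,(\kappa_ju)\,h_j\,u\,\vec e$. There are three cases.

- If $u$ has no value, neither $c$ nor $c'$ has one.
- If $u\Downarrow_N0$, then $c'$ has the values of $((u=u)\lor\theta[u/y])\,\vec e$. That is the value 1 if $\vec e$ is empty, and no value otherwise. The same holds of $c$, because $0+j<N$.
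- If $u\Downarrow_Nk+1$, then $c'$ has the values of $\mathit{Loop}\,\underline k\,\kappa_{j+1}\,\vec e$. These are the values of $c$, because $k+(j+1)=(k+1)+j$. ∎

### 3.3 Soundness up to the horizon

The *depth* $d(t)$ of a term is the largest number of λs on a branch of its syntax tree. The depth of a sequent is the largest depth of its terms. The *weight* of a derivation is the sum of the depths of its lines. Numerals have depth 0, and $d(\kappa_j)>j$.

**Theorem 3.5.** Let $\Gamma\vdash c$ have a derivation of weight at most $N$, and let $\sigma$ assign numerals to all variables. If every member of $\Gamma\sigma$ has value 1 under $\Downarrow_N$, then so does $c\sigma$.

*Proof.* Allow $\sigma$ to assign arbitrary sentences, and let $d(\sigma)$ be the supremum of their depths. Then $d(t\sigma)\le d(t)+d(\sigma)$. Let $w_l$ be the weight of the first $l$ lines. We show by induction on $l$ that line $l$ preserves the value 1 under every $\sigma$ with
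$$w_l+d(\sigma)\le N.$$
Such a $\sigma$ also meets the bound at all earlier lines. It still does so after a variable is reassigned to a numeral.

*Substitution* of $s$ for $x$. If $x$ is not free in the premise, there is nothing to prove. Otherwise $s$ occurs in line $l$, so $d(s)\le w_l-w_{l-1}$. Hence $\sigma[x:=s\sigma]$ meets the bound at the premise, and the induction hypothesis for that assignment is the claim.

*Conversion* along $c\leadsto c'$. The term $c$ occurs in line $l$ or in a premise, so $d(c\sigma)\le N$. If $c\sigma$ is marked, its index is therefore below $N$. By Lemma 3.4, $c\sigma$ and $c'\sigma$ have the same values. So do their negations, and so do their equations with any third sentence.

*Other structural rules and local rules.* These hold because values are unique, $\bot$ has none, and (V1) and (V2) are the only clauses for their operators.

*Equality substitution* is Lemma 3.3(3).

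In the remaining cases we omit $\sigma$.

*Recursion.* The premises give $m\Downarrow_Nk$ and a value $r$ of $h\,m\,(\mathcal R\,g\,h\,m)$. Lemma 3.3(3) replaces the two displayed copies of $m$ by $\underline k$. Then (V4) gives $\mathcal R\,g\,h\,(\mathbf Sm)\Downarrow_Nr$.

*Quantifiers.* Only (V5) concludes $\mathcal A\,u$. For the two rules with a fresh variable, assign numerals to that variable and apply the induction hypothesis. For the other two, $a$ has a value $k$, and Lemma 3.3(3) passes between $u\,a$ and $u\,\underline k$.

*Induction.* Apply the step premise at $v:=\underline0,\underline1,\dots$ in turn. Together with the base premise, this gives $c[\underline k/v]\Downarrow_N1$ for every $k$. Take $k$ to be the value of $a$ and apply Lemma 3.3(3).

*ATI.* Each sentence $(\lambda x.(u\,x)\,\mathsf B)\,\underline k$ is unmarked. So the premise gives every $u\,\underline k$ the value 0 or 1, and (V5) gives $\mathcal A\,u$ one of these values. ∎

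Choosing $\kappa$ outside a given sequent and applying Lemma 3.3(4) recovers soundness for the ω-semantics.

*Classical versus RGA.* A first-order arithmetic would represent $\kappa_j$ by a code and prove the loop correct for all codes at once. An RGA derivation contains the closure itself. Induction can reuse a line at infinitely many numerals, but numerals add no depth.

## 4 The limits of disquotation

Throughout this section, $\Delta$ is a finite set of ω-true sentences. A principle holds *under* $\Delta$ if it holds with $\Delta$ added to each of its sequents. One example is the set consisting of RGA's consistency sentence.

### 4.1 Disquotation at a free variable

**Theorem 4.1.** Let $H(v)$ have at most $v$ free, and let $\Delta$ and $H$ be κ-free.

1. If $H(\underline k)$ is ω-true for every $k$, then $\Delta,\ v\,\mathsf N,\ H(v)\nvdash\mathit{Loop}\,v\,\kappa$.
2. If $H(\underline k)$ is ω-true for no $k$, then $\Delta,\ v\,\mathsf N,\ \neg(\mathit{Loop}\,v\,\kappa)\nvdash H(v)$.
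3. The ω-true sentence $\forall v.\,\mathit{Loop}\,v\,\kappa$ is not derivable from $\Delta$. Under $\Delta$ it is not interderivable with any κ-free sentence.
4. If $a$ is a κ-free sentence with $a\Downarrow k$, then every derivation of $\Delta\vdash\mathit{Loop}\,a\,\kappa$ has weight greater than $k$.

*Proof.* For parts 1 and 2, suppose there is a derivation, let $N$ be its weight, and assign $\underline N$ to $v$. Clause (H) gives $\mathit{Loop}\,\underline N\,\kappa\Downarrow_N0$. The members of $\Delta$ and $H(\underline N)$ keep their ω-values, by Lemma 3.3(4). This contradicts Theorem 3.5.

For part 3, the sentence is ω-true by (2). By universal elimination and part 1, it follows from $\Delta$ and no ω-true κ-free sentence $H$. Taking $H$ to be $\mathbf 0=\mathbf 0$ gives the first claim. Any sentence interderivable with it under $\Delta$ is ω-true, which gives the second.

For part 4, $\mathit{Loop}\,a\,\kappa\Downarrow_k0$, so Theorem 3.5 excludes weight at most $k$. ∎

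Part 3 already shows that no predicate $T$ satisfies both T-In and T-Out: choose a probe that does not occur in $T$. This argument uses no diagonalization, and it works for every assignment of numerals to sentences, computable or not.

**Example.** The probe $\lambda y.((y=y)\lor y\,y)$ contains a self-application, so it occurs in no sentence of first-order arithmetic over the compiled functions. By part 3, the true sentences of that language do not suffice to prove that the loop always returns true.

**The reflection medium.** Ford proves that, under $v\,\mathsf N$, the formula $p(v)$ is interderivable with
$$H(v)\equiv\mathit{True}(\mathit{Subst}(\mathit{env}(v),\ulcorner p\urcorner))$$
whenever $p$ is a Boolean combination of equations between compiled terms [For26, §4.9]. For any ∀-free $p(v)$, the correctness of his decider makes $H(\underline k)$ ω-true exactly when $p(\underline k)$ is.

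Choose $\kappa$ outside $\mathit{True}$, $\mathit{Subst}$ and $\mathit{env}$. Part 1 shows that T-Out fails at the ∀-free formula $\mathit{Loop}\,v\,\kappa$. Part 2 shows that T-In fails at its negation.

### 4.2 Sentences without quantifiers

To remove both the free variable and the quantifier, let the loop compute its own input from a derivation.

Fix a standard enumeration $\varphi_e$ of the partial recursive functions. Let $\chi(e,p)$ be $\varphi_e(0)+1$ if that computation halts within $p$ steps, and 0 otherwise. This function is primitive recursive. Put
$$Z\equiv\lambda z.\lambda e.\lambda p.\ \mathcal R\,(z\,z\,e\,(\mathbf Sp))\,(\lambda m.\lambda r.\,m)\,(\chi\,e\,p),$$
$$u_e\equiv Z\,Z\,\underline e\,\mathbf 0,\qquad t_e\equiv\mathit{Loop}\,u_e\,\kappa.$$
The sentence $t_e$ is ∀-free, and $u_e$ is κ-free because it contains no disjunction. If $\varphi_e(0)=N$, then $u_e\Downarrow N$. By (F1), (2) and equality substitution on one side, and by Lemma 3.3(4) and (H) on the other,
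$$\varphi_e(0)=N\quad\text{implies that}\quad\text{RGA derives }t_e\ \text{ and }\ t_e\Downarrow_N0.\tag{3}$$

**Theorem 4.2.** Let $T$ be a predicate, and let $T$ and $\Delta$ be κ-free.

1. If $\Delta,T\ulcorner t_e\urcorner\vdash t_e$ for all $e$, then for some $e$, RGA derives $t_e$ and $T\ulcorner t_e\urcorner$ is not ω-true.
2. If $\Delta,\neg t_e\vdash T\ulcorner\neg t_e\urcorner$ for all $e$, then for some $e$, RGA derives $t_e$ and $T\ulcorner\neg t_e\urcorner$ is ω-true.

*Proof.* (1) By Kleene's recursion theorem there is an $e$ such that $\varphi_e(0)$ searches for a derivation of $\Delta,T\ulcorner t_e\urcorner\vdash t_e$ and returns the weight of the first one found. By hypothesis the search returns some $N$. By (3), RGA derives $t_e$, and $t_e\Downarrow_N0$.

The members of $\Delta$ have value 1 under $\Downarrow_N$. By Theorem 3.5, $T\ulcorner t_e\urcorner$ therefore does not. That sentence is κ-free, so it is not ω-true.

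(2) Let $\varphi_e(0)$ search instead for a derivation of $\Delta,\neg t_e\vdash T\ulcorner\neg t_e\urcorner$, and let $N$ be the weight returned. By (3), RGA derives $t_e$, and $\neg t_e\Downarrow_N1$. Theorem 3.5 gives $T\ulcorner\neg t_e\urcorner\Downarrow_N1$. That sentence is κ-free, so it is ω-true. ∎

**Corollary 4.3.** Under $\Delta$, no predicate satisfies any of the following pairs at all ∀-free sentences:

1. T-Out and NEC;
2. T-In and ¬-NEC;
3. T-In and CONS.

In particular, no predicate satisfies both T-In and T-Out at all ∀-free sentences.

*Proof.* Choose a probe outside $T$ and $\Delta$, and take $e$ from the relevant part of Theorem 4.2.

In case 1, NEC and soundness make $T\ulcorner t_e\urcorner$ ω-true, a contradiction. In case 2, RGA derives $\neg\neg t_e$, so ¬-NEC and soundness give $T\ulcorner\neg t_e\urcorner$ the value 0 as well as 1. In case 3, T-In at $t_e$ makes $T\ulcorner t_e\urcorner$ ω-true along with $T\ulcorner\neg t_e\urcorner$, and CONS then makes $\mathbf 0=\underline1$ ω-true.

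The last claim holds because T-In implies NEC. ∎

*Classical versus RGA.* Case 1 has the form of Montague's theorem [Mon63]. The classical proof takes a Liar $L$, derives a contradiction from $T\ulcorner L\urcorner$, and discharges that hypothesis. RGA cannot make this discharge for an arbitrary predicate, and the proof above makes none.

### 4.3 Establishment transparency is maximal under symmetric conversion

To refute CONEC one must produce a derivation of $T\ulcorner t\urcorner$, and a semantic argument does not supply one. The next proof obtains it by erasing wrappers.

**Theorem 4.4.** Assume symmetric conversion. If $T$ satisfies T-In at all sentences under $\Delta$, then there is a sentence $t$ with $\Delta\vdash T\ulcorner t\urcorner$ and $\Delta\nvdash t$.

Consequently, the maximal subsets of {T-In, T-Out, NEC, CONEC} that one predicate can satisfy under $\Delta$ are
$$\{\text{T-In},\text{NEC}\},\qquad\{\text{T-Out},\text{CONEC}\},\qquad\{\text{NEC},\text{CONEC}\}.$$

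*Proof.* Choose a probe outside $T$ and $\Delta$. Then choose the parameter $i$ of §3.1 so large that no wrapper occurs in $T$, $\Delta$ or $\kappa$. Let $t$ be $\forall v.\,\mathit{Loop}\,v\,\kappa$. By Theorem 4.1(3), $\Delta\nvdash t$.

Define $q^\flat$ by $\langle a\rangle^\flat=a^\flat$, and let ♭ commute with the outermost operator of every term that is not a wrapper. This map preserves free variables and fixes $\Delta$ and $T\ulcorner t\urcorner$.

*The map commutes with substitution.* In $\langle a\rangle$, every node outside $a$ other than the root has $y$ free. A capture-avoiding substitution into a proper subterm cannot supply such a node. So for $q$ not a variable, $q[s/x]$ is a wrapper exactly when $q$ is. Induction on $q$ gives $(q[s/x])^\flat=q^\flat[s^\flat/x]$.

*The map preserves derivability.* By the previous paragraph, it sends each instance of a rule other than conversion to an instance of the same rule. It also preserves each head step whose head is not a wrapper. The remaining steps are
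$$c=\langle a\rangle\,u\,\vec e\ \leadsto\ (\lambda z.\,a\,u)(\mathbf S^iu)\,\vec e=c'.$$
Here $\lambda z.\,a\,u$ is not a wrapper, since its variable does not occur in its body. So $c'^\flat\leadsto a^\flat u^\flat\vec e^{\,\flat}=c^\flat$, and symmetric conversion covers this reversed step.

T-In now gives $\Delta,t^\flat\vdash T\ulcorner t\urcorner$. It remains to derive $t^\flat$, which is $\forall v.\,M\,v\,\kappa$ for $M\equiv\mathit{Loop}^\flat$. The term $M$ passes its continuation on unchanged. With $h\equiv\lambda m.\lambda r.\,M\,m\,\kappa$,
$$M\,u\,\kappa\leadsto^3\mathcal R\,(\kappa\,u)\,h\,u,\qquad h\,a\,b\leadsto^2M\,a\,\kappa.$$
Use induction on $v$. The base follows by head steps. For the step, put $g\equiv\kappa\,(\mathbf Sv)$. The hypothesis $M\,v\,\kappa$ gives $h\,v\,(\mathcal R\,g\,h\,v)$, which therefore equals $\underline1$ and is a number. The recursion rule and equality substitution give $\mathcal R\,g\,h\,(\mathbf Sv)$, and conversion gives $M\,(\mathbf Sv)\,\kappa$. So $\vdash t^\flat$, and a cut gives $\Delta\vdash T\ulcorner t\urcorner$.

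For the classification, this result and Corollary 4.3 exclude the three pairs not listed, and every triple contains one of those pairs. The listed pairs are satisfied by $\mathbf 0=\mathbf 0$, by $\mathbf 0=\underline1$, and by the predicate that searches for a derivation from $\Delta$ and returns 1 on finding one. The last satisfies NEC by (F1) and CONEC by soundness. ∎

## 5 Where transparency is available

Given a context $\Gamma$, write $a\twoheadrightarrow b$ if $b$ arises from $a$ by finitely many head steps and replacements of $p[c/x]$ by $p[d/x]$ with $\Gamma\vdash c=d$. Under $\Gamma$ this gives $a\dashv\vdash b$ and $\neg a\dashv\vdash\neg b$. The relation is preserved by appending arguments.

Define finite case distinctions by
$$\mathit{case}(m;)\equiv\bot,\qquad\mathit{case}(m;b_0,\dots,b_l)\equiv\mathcal R\,b_0\,(\lambda p.\lambda r.\,\mathit{case}(p;b_1,\dots,b_l))\,m.$$
If $\Gamma\vdash m=\underline j$ with $j\le l$, then $\mathit{case}(m;b_0,\dots,b_l)\twoheadrightarrow b_j$.

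### 5.1 Sentences of bounded span

**Definition 5.1.** The *parameters* of a sentence are the occurrences of its maximal closed proper subterms. Its *frame* results from replacing them by holes. The *size* of a frame counts the nodes that are not holes. The *span* of a sentence is the largest size of the frame of any of its closed subterms. Let $L_n$ be the set of sentences of span at most $n$.

A closed application has a frame of size 1, and numerals have span 1. A probe is its own frame. The set $L_n$ is the least set closed under filling the holes of frames of size at most $n$. Such a frame has at most $n+1$ holes and $n$ binders, so there are $2^{O(n\log n)}$ of them.

**Theorem 5.2.** For each $n\ge2$ there are a sentence $E_n$ and a set $K_n\supseteq L_n\cup\{E_n\}$, closed under frames of size at most $n$, such that $E_n\ulcorner t\urcorner\twoheadrightarrow t$ for all $t\in K_n$. In particular, the predicate $E_n\,x$ is transparent on $K_n$.

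Thus $E_n$ is transparent also at sentences that are built from $E_n$ by frames of size at most $n$.

*Proof.* Enumerate all frames by increasing size as $F_0,F_1,\dots$, and let $F_0,\dots,F_m$ be those of size at most $n$. Let $\mathit{fr}(x)$ be the position of the frame of the sentence coded by $x$, and let $\mathit{par}(j,x)$ be the code of its $j$th parameter. Let $\mathit{sel}(q,x)$ be 0 if $x=q$, and $\mathit{fr}(x)+1$ otherwise. These functions are primitive recursive.

For a frame $F$ with $l$ holes, define
$$B_{F,l+1}\equiv f\,F[a_1,\dots,a_l],\qquad B_{F,j}\equiv d\,d\,q\,(\lambda a_j.\,B_{F,j+1})\,(\mathit{par}\,\underline j\,x)\quad(1\le j\le l).$$
Put
$$D\equiv\lambda d.\lambda q.\lambda f.\lambda x.\ \mathit{case}(\mathit{sel}\,q\,x;\ f\,d,\ B_{F_0,1},\dots,B_{F_m,1}),\qquad E_n\equiv D\,D\,\ulcorner D\urcorner\,(\lambda a.a).$$
Let $K_n$ be the least set that contains $D$ and is closed under frames of size at most $n$. It contains $L_n$ and $E_n$. We show by induction on the size of $t\in K_n$ that, for every term $f$,
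$$D\,D\,\ulcorner D\urcorner\,f\,\ulcorner t\urcorner\twoheadrightarrow f\,t.$$

If $t$ is $D$, the first branch gives $f\,D$. Otherwise $t=F[t_1,\dots,t_l]$, where $F$ is its frame, of size at most $n$, and each $t_j$ is in $K_n$. The case distinction selects $B_{F,1}$.

By (F1), replace $\mathit{par}\,\underline1\,\ulcorner t\urcorner$ by $\ulcorner t_1\urcorner$. The induction hypothesis and one β-step then give $B_{F,2}$ with $t_1$ in place of $a_1$. After $l$ such rounds the term is $f\,F[t_1,\dots,t_l]$, which is $f\,t$.

Taking $f\equiv\lambda a.a$ proves the theorem. ∎

The term $D$ lists every frame that it can produce. By Theorem 4.2, a list of about that size is unavoidable.

**Theorem 5.3.** The least number of nodes in a predicate transparent on $L_n$ is $2^{\Theta(n\log n)}$. The lower bound holds for every predicate that satisfies T-Out and NEC at the ∀-free sentences of $L_n$.

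*Proof.* For the upper bound, delete the argument $q$ and the first branch from the construction above, and select branches by $\mathit{fr}$. The proof still applies to $L_n$. The compiled functions do not depend on $n$. The resulting term has $2^{O(n\log n)}$ branches, each of size polynomial in $n$.

For the lower bound, take $i=0$. There is a constant $n_0$ such that, for $n\ge n_0$ and every probe $\kappa$ with at most $n$ nodes, all the sentences $t_e$ of §4.2 lie in $L_n$. By Theorem 4.2(1), NEC and soundness, each such probe must occur in the predicate.

The probes
$$\lambda y.\bigl((y=y)\lor\lambda x_1\dots\lambda x_k.\ y\,x_{j_1}\cdots x_{j_k}\bigr),\qquad1\le j_1,\dots,j_k\le k,$$
are $k^k$ distinct terms with $3k+6$ nodes each. Take $k=\lfloor(n-6)/3\rfloor$. ∎

### 5.2 A primitive predicate

For a term $t$ with free variables $\vec v$, let $\ulcorner t(\dot{\vec v})\urcorner$ be the compiled term that computes, from $\vec v$, the code of the corresponding numeral instance of $t$. For closed $t$ it is $\ulcorner t\urcorner$. Syntactic functions have their usual definitions, so PRA proves their recursion clauses.

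Let $\mathrm{RGA}^{\mathsf T}$ extend RGA by a constant $\mathsf T$, with all rules applying to the extended language. For every term $t$ of that language, add as axioms, under the hypotheses $\vec v\,\mathsf N$, the entailments
$$\mathsf T\ulcorner t(\dot{\vec v})\urcorner\dashv\vdash t,\qquad\neg\mathsf T\ulcorner t(\dot{\vec v})\urcorner\dashv\vdash\neg t.$$

**Theorem 5.4.** Every sequent without $\mathsf T$ that is derivable in $\mathrm{RGA}^{\mathsf T}$ is derivable in RGA.

In particular, a primitive predicate with T-In and T-Out in all contexts can stand consistently beside $\mathit{True}$, as Ford asked.

*Proof.* A derivation uses the new axioms for finitely many terms $t_0,\dots,t_m$.

The *shape* of a sentence results from replacing its maximal numerals, from left to right, by distinct variables $z_1,z_2,\dots$. All numeral instances of $t_j$ have the same shape $s_j$. Moreover $t_j=s_j[c_1/z_1,c_2/z_2,\dots]$, where each $c_r$ has the form $\mathbf S^k\mathbf 0$ or $\mathbf S^kv$.

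Let $\mathit{sh}(x)$ be the least $j\le m$ such that $x$ codes a sentence of shape $s_j$, or 0 if there is none. Let $\mathit{num}(r,x)$ be the value of that sentence's $r$th maximal numeral. At $x=\ulcorner t_j(\dot{\vec v})\urcorner$, PRA proves that $\mathit{sh}(x)$ is the first position at which the shape $s_j$ occurs, and that $\mathit{num}(r,x)=c_r$ for each $r$.

Let $s_j^*$ result from $s_j$ by putting $\mathit{num}\,\underline r\,x$ for each $z_r$ and $g\,g$ for $\mathsf T$. Define
$$G\equiv\lambda g.\lambda x.\ \mathit{case}(\mathit{sh}\,x;\ s_0^*,\dots,s_m^*),\qquad\tau\equiv G\,G.$$
Under $\vec v\,\mathsf N$, the equations just noted give $\tau\,\ulcorner t_j(\dot{\vec v})\urcorner\twoheadrightarrow t_j[\tau/\mathsf T]$.

Now replace $\mathsf T$ by $\tau$ throughout the derivation, leaving all codes unchanged. This commutes with substitution and preserves head steps, so it preserves every rule of RGA. Each new axiom that was used becomes derivable. The last sequent is unchanged. ∎

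Proof by reflection needs more than disquotation. It also needs laws for reasoning about truth at variable codes, and one such law already destroys conservativity. Let $\mathit{step}(x)=y+1$ if $x$ codes a ∀-free sentence with a head step to the sentence coded by $y$, and let $\mathit{step}(x)=0$ otherwise.

**Theorem 5.5.** Let $\kappa$ be any probe. Suppose an extension of RGA, with RGA's rules for its whole language, has a predicate $T$ that satisfies NEC at the ∀-free sentences of RGA, together with
$$x\,\mathsf N,\ y\,\mathsf N,\ \mathit{step}\,x=\mathbf Sy,\ T(y)\vdash T(x),$$
$$v\,\mathsf N,\ T\ulcorner\mathit{Loop}\,\dot v\,\kappa\urcorner\vdash\mathit{Loop}\,v\,\kappa.$$
Then the extension derives $\forall v.\,\mathit{Loop}\,v\,\kappa$, and so is not conservative over RGA.

*Proof.* For $j\le8v+5$, let $f(v,j)$ code the term $j$ steps before the end of the head reduction of $\mathit{Loop}\,\underline v\,\kappa$. By (1), each such term is one of finitely many fixed patterns, filled with numerals and terms $\kappa_l$. So $f$ is primitive recursive.

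PRA proves by induction that numerals and the terms $\kappa_l$ are closed. It then verifies, pattern by pattern,
$$f(v,0)=\ulcorner(\mathbf 0=\mathbf 0)\lor\theta[\mathbf 0/y]\urcorner,\qquad f(v,8v+5)=\ulcorner\mathit{Loop}\,\dot v\,\kappa\urcorner,$$
$$j<8v+5\ \rightarrow\ \mathit{step}(f(v,j+1))=f(v,j)+1.$$

Under $v\,\mathsf N$, use induction on $j$ with the formula $(j>8v+5)\lor T(f(v,j))$. NEC gives the base. For the step, split on the decided test $j<8v+5$. If it fails, the first disjunct holds at $j+1$. If it holds, the induction hypothesis yields $T(f(v,j))$, and the head-step clause yields $T(f(v,j+1))$.

At $j=8v+5$ this gives $T\ulcorner\mathit{Loop}\,\dot v\,\kappa\urcorner$. The assumed instance of T-Out and universal introduction give the sentence. By Theorem 4.1(3), RGA does not derive it. ∎

## 6 Related work

**Truth in RGA.** The closest work is [For26], which supplies the system, both semantics and the predicate $\mathit{True}$. It also proves, for every predicate, that the material T-biconditional at that predicate's Liar is explosive. That theorem concerns implications. It leaves room for the entailments T-In and T-Out, as Theorem 5.4 confirms. Corollary 4.3 concerns these entailments and covers every definable predicate, including those with gaps.

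**Undefinability and partial truth.** The classical results are Tarski's [Tar36] and Montague's [Mon63]. Friedman and Sheard classified the consistent combinations of truth principles over classical arithmetic [FS87], and Theorem 4.4 is a small classification in that style. Halbach and Horsten's PKF has a primitive transparent predicate in a partial logic [HH06]. Sterling and Ye use a definable truth predicate for coherent arithmetic, whose formulas are not closed under negation [SY26]. The proof of Theorem 5.4 follows Tarski's observation that a derivation uses only finitely many T-sentences, with a fixed point added for self-application.

**Self-interpreters and weak reduction.** Kleene's interpreter satisfies $E\ulcorner M\urcorner=_\beta M$ for all closed λ-terms $M$, with conversion allowed in every context [Kle36, Bar91]. Çağman and Hindley study the weaker reduction that corresponds to combinatory logic [CH98]. The frames of Section 5 are the closed case of the skeletons used in fully lazy evaluation, which go back to Wadsworth [Wad71], and their stability under substitution is a familiar fact. The decoder uses continuation passing in the manner of Reynolds [Rey72]. The additional step needed here is Theorem 3.5, which turns a restriction on reduction into a restriction on derivations that have induction, quantifiers and equality substitution under binders.

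**Limits of proofs about programs.** The idea that a false statement can be harmless to all proofs below some size is prominent in Parikh's work on feasibility [Par71]. Clarke showed that certain languages with procedure parameters have no sound and relatively complete Hoare logic [Cla79]. Theorem 4.1(3) is also a failure of relative completeness caused by higher-order values, but its proof uses the depth of terms rather than undecidability.

## 7 Conclusion

RGA's gaps make a transparent truth predicate consistent, and even conservative. They do not make it definable. A predicate that satisfies NEC and T-Out must contain every probe at whose loop sentences it does so, and a term contains only finitely many probes. The failure of T-Out for Ford's predicate is therefore shared by every predicate that satisfies NEC. The failure of T-In is shared by every predicate that satisfies ¬-NEC or CONS.

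**Future work.** Three questions remain open.

- *Conversion.* Theorem 4.4 assumes symmetric conversion. Whether T-In excludes CONEC in RGA without that assumption is not settled here.
- *Ground induction.* Ford's paper refers to a further extension, IGA, with ground induction. The horizon semantics has not been checked against that rule.
- *The extent of reflection.* T-Out for $\mathit{True}$ at a free variable holds for Ford's templates and fails for $\mathit{Loop}\,v\,\kappa$. It remains to characterize the ∀-free formulas at which it holds.
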